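# A PERRON–FROBENIUS THEORY FOR PRODUCTS OF COPOSITIVE MATRICES AND OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $K$ be a closed convex cone, not a subspace, in a real Hilbert space. Let $A$ and $B$ be bounded selfadjoint operators that are copositive on $K$ and on the dual cone $K^*$ respectively. Although $BA$ need not leave any proper cone invariant, we show that its spectrum contains a nonnegative number, and that $A(tI-BA)^{-1}$ is copositive on $K$ for every $t$ beyond the largest such number. The case $BA=I$ leads to the Han–Mangasarian characterization of positive definite matrices. In $R^n$ we obtain exact converses. Two symmetric matrices are strictly copositive on some such pair $K,K^*$ if and only if an explicit inertia condition holds, and $K$ can then be taken ellipsoidal. For every proper cone $K$, a real matrix is similar to a product $BA$ with strictly copositive factors if and only if it has a Jordan block of odd order with a positive eigenvalue.

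AMS Subject Classifications: 15B48, 15A63, 15A22, 47B65, 90C20

Key Words: Copositive matrices, conjugate cones, Perron–Frobenius theory, Riccati equation, inertia

## 1. INTRODUCTION

Han and Mangasarian [6, Theorem 3.6] proved that a nonsingular symmetric matrix is positive definite if it is positive definite on a closed convex cone and its inverse is positive semidefinite on the polar cone. Their theorem concerns two matrices that are positive on mutually polar cones and have product $I$. In this paper we drop the relation between the two matrices and determine what positivity on such cones says about their product. For the nonnegative orthant, the simplest consequence is this:

*The product of two symmetric copositive matrices has a nonnegative real eigenvalue.*

This is classical when both factors are positive semidefinite [16], and when both are entrywise nonnegative [1]. The reasons in these two cases are different, and neither applies in general. The product need not be diagonalizable, and it need not preserve any proper cone.

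The closest earlier result for one matrix is due to Haynsworth and Hoffman [7]: the spectral radius of a symmetric matrix is an eigenvalue if and only if the matrix is copositive on some self-dual cone. Further spectral properties of a single copositive matrix are given in [8,9], and Gowda [4] carried the semidefinite characterization of [6] to Hilbert space under additional hypotheses. We know of no earlier theorem of Perron type for a product of two general copositive matrices.

Throughout, $H$ is a real Hilbert space, all operators are bounded, and $A[x]:=\langle Ax,x\rangle$.

**1.1 Definition** Let $K$ be a closed convex cone in $H$, with dual cone $K^*:=\{y\mid\langle x,y\rangle\ge0\ \forall x\in K\}$. A selfadjoint operator $A$ is *copositive* on $K$ if $A[x]\ge0$ for all $x\in K$. It is *strictly copositive* on $K$, with constant $\alpha>0$, if $A[x]\ge\alpha\|x\|^2$ for all $x\in K$.

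In $R^n$ these are the notions that [6] calls positive semidefinite and positive definite on $K$. It makes no difference whether copositivity is required on $K^*$ or on the polar cone $-K^*$.

**1.2 Definition** (Perron root) For an operator $T$, let $\lambda(T)$ be the largest nonnegative number in the spectrum of $T$, or $0$ if there is none. For selfadjoint $A,B$ put

$$A_s:=A(I-sBA)^{-1}=(I-sAB)^{-1}A,\qquad 0\le s<1/\lambda(BA),$$

where $1/0=\infty$.

The operator $A_s$ is selfadjoint, and for $s=1/t$ it equals $tA(tI-BA)^{-1}$. Differentiation gives the Riccati equation

$$\frac{d}{ds}A_s=A_sBA_s, \tag{1.1}$$

with initial value $A$. Our starting point is the following observation. If a matrix $X$ is copositive on $K$ and $X[x]=0$ for some $x\in K$, then $Xx\in K^*$. Hence $(XBX)[x]\ge0$ whenever $B$ is copositive on $K^*$. So the flow (1.1) should preserve copositivity, and this invariant cone of quadratic forms can replace the invariant cone of vectors in the classical theory.

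Section 2 makes this precise. Theorem 2.2 shows that $A_s$ is copositive on $K$, and that it is bounded below on all of $H$, uniformly in $s$, when $A$ is strictly copositive. Section 3 derives a comparison theorem and, for cones that are not subspaces, the existence and basic properties of the Perron root (Theorems 3.1 and 3.2). No compactness is needed. Section 4 is finite dimensional. Theorem 4.2 characterizes the symmetric matrices that are strictly copositive on some cone, other than a subspace, that is self-dual for a given indefinite inner product. It contains the strict forms of the Haynsworth–Hoffman theorem and of the S-lemma for the Lorentz cone. Theorem 4.4 characterizes strictly copositive pairs, and Theorem 4.5 finds the Jordan forms of their products over any prescribed proper cone.

The remaining notation is as follows. We write $X\succeq Y$ or $X\succ Y$ when $X-Y$ is positive semidefinite or definite. The spectral radius is $\rho(\cdot)$, the number of positive eigenvalues is $\pi(\cdot)$, and $e\otimes f$ is the operator $x\mapsto\langle f,x\rangle e$. A cone in $R^n$ is *proper* if it is closed, convex, pointed and has interior points. It is *ellipsoidal* if it is a nonsingular linear image of the Lorentz cone $L:=\{(x_1,\bar x)\mid\|\bar x\|\le x_1\}$. We use Moreau's theorem [11] in this form: every $a\in H$ is uniquely $u-v$ with $u\in K$, $v\in K^*$ and $\langle u,v\rangle=0$, and $u,v$ depend continuously on $a$.

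## 2. COPOSITIVITY OF THE RESOLVENT

We first prove an invariance theorem for Riccati equations. The method of testing the derivative at null vectors is that of Nagumo's theorem and of Hamilton's maximum principle [5]. For $K=H$ the result is the usual preservation of semidefiniteness [13].

**2.1 Theorem** Let $K$ be a closed convex cone in $H$. On $[0,s_1]$ let the operators $Q,B,C$ be norm continuous functions of $s$, with $Q,B$ selfadjoint. Let $X$ be a continuously differentiable selfadjoint solution of

$$X'=Q+C^TX+XC+XBX.$$

Put $h_s(x,y):=Q[x]+2\langle Cx,y\rangle+B[y]$, and suppose that

$$h_s(x,y)\ge0\quad\text{whenever}\quad 0\ne x\in K,\ y\in K^*,\ \langle x,y\rangle=0. \tag{2.1}$$

If $X(0)$ is copositive, or strictly copositive, on $K$, then so is every $X(s)$.

**Proof** We may assume $K\neq\{0\}$. The function

$$m(s):=\inf\{X(s)[x]\mid x\in K,\ \|x\|=1\}$$

is Lipschitz. Fix $s>0$ at which $m$ is differentiable. The operator $Y:=X(s)-m(s)I$ is copositive on $K$, and for each small $\eta>0$ there is a unit vector $x=x_\eta\in K$ with $Y[x]\le\eta^2$. Since $X'(s)[x]=h_s(x,X(s)x)$,

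$$m(s-\eta)\le X(s-\eta)[x]\le m(s)-\eta\,h_s(x,X(s)x)+o(\eta). \tag{2.2}$$

Take the Moreau decomposition $x-Yx=u-v$ and set $d:=u-x=v-Yx$. Then $\|u\|\le1+\|Y\|$ and

$$\|d\|^2=\langle u-x,v-Yx\rangle\le Y[x]-\langle Yx,u\rangle .$$

The inequality $Y[x+\eta u]\ge0$ gives $-\langle Yx,u\rangle\le\frac\eta2(1+Y[u])$. Thus $d\to0$ as $\eta\to0$. In particular $u\ne0$ for small $\eta$, and (2.1) yields

$$h_s(x,Yx)\ge h_s(u,v)-o(1)\ge-o(1).$$

Now $X(s)x=Yx+m(s)x$, and all the operators are uniformly bounded on $[0,s_1]$. Hence

$$h_s(x,X(s)x)\ge-c|m(s)|-o(1)$$

with $c$ independent of $s$. By (2.2), $m'\ge-c|m|$ almost everywhere.

On any interval where $m<0$, the function $e^{-cs}m(s)$ is therefore nondecreasing. Since $m(0)\ge0$, it follows that $m\ge0$ throughout. Then $m'\ge-cm$, so $m(s)\ge e^{-cs}m(0)$. $\square$

For a pointed cone, condition (2.1) cannot be weakened. If it fails at $(x,y)$ for $s=0$, choose $e\in K^*$ with $\langle e,x\rangle=1$ and take $X(0)=e\otimes y+y\otimes e$. This operator is copositive, but $X(0)[x]=0$ and $X'(0)[x]=h_0(x,y)<0$.

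Han and Mangasarian obtain their conjugate decomposition of a point $a$ by minimizing $A[z-a]$ over $z\in K$. The next theorem shows that the value of this problem at $A_s$ is never below its value at $A$.

**2.2 Theorem** Let $K$ be a closed convex cone in $H$, let $A$ be copositive on $K$ and let $B$ be copositive on $K^*$. For $0\le s<1/\lambda(BA)$:

(a) $A_s$ is copositive on $K$, and strictly so if $A$ is.

(b) $\inf_{z\in K}A_s[z-a]\ge\inf_{z\in K}A[z-a]$ for every $a\in H$.

(c) If $A$ is strictly copositive with constant $\alpha$, then $A_s\succeq-(\|A\|+\|A\|^2/\alpha)I$.

**Proof** (a) Apply Theorem 2.1 to (1.1), for which $h_s(x,y)=B[y]$.

(b) We may assume that $\gamma:=\inf_{z\in K}A[z-a]$ is finite. By homogeneity, $A\oplus(-\gamma)$ is copositive on the closed convex cone

$$K_a:=\{(z-\tau a,\tau)\mid z\in K,\ \tau\ge0\}\subset H\times R.$$

Since $K_a\supset K\times\{0\}$, we have $K_a^*\subset K^*\times R$. So $B\oplus0$ is copositive on $K_a^*$. The family $X(s)=A_s\oplus(-\gamma)$ solves $X'=X(B\oplus0)X$, and is therefore copositive on $K_a$ by Theorem 2.1. Evaluate it at $(z-a,1)$.

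(c) For $z\in K$,

$$A[z-a]\ge\alpha\|z\|^2-2\|A\|\|z\|\|a\|-\|A\|\|a\|^2\ge-(\|A\|+\|A\|^2/\alpha)\|a\|^2 .$$

Now use (b), taking $z=0$ on its left side. $\square$

Part (c) turns information on two cones into an inequality on the whole space. The result quoted at the start of the paper is a limiting case.

**2.3 Corollary** [6] Let $K$ be a closed convex cone in $R^n$. If the nonsingular matrix $A$ is strictly copositive on $K$ and $A^{-1}$ is copositive on $K^*$, then $A\succ0$.

**Proof** For $B=A^{-1}$ we have $A_s=A/(1-s)$. By Theorem 2.2(c) this stays bounded below as $s\uparrow1$, so $A\succeq0$. $\square$

## 3. THE PERRON ROOT

The Perron root of a nonnegative matrix does not decrease when its entries are increased. We show that a product of cone preserving factors may even be increased by copositive terms, although these destroy the invariance of the cone.

**3.1 Theorem** Let $K$ be a closed convex cone in $H$. Let $\underline A,\underline B$ be selfadjoint with $\underline AK\subset K^*$ and $\underline BK^*\subset K$. Suppose that $A-\underline A$ is copositive on $K$ and $B-\underline B$ is copositive on $K^*$. Put $N_k:=\underline A(\underline B\,\underline A)^k$. Then for $x\in K$ and $0\le s<1/\lambda(BA)$,

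$$A_s[x]\ge\sum_{k\ge0}s^kN_k[x]. \tag{3.1}$$

Consequently $\lambda(BA)\ge\limsup_k N_k[x]^{1/k}$. If $K-K=H$, then $\lambda(BA)\ge\rho(\underline B\,\underline A)$.

**Proof** Each $N_k$ is selfadjoint and maps $K$ into $K^*$, and $N_j\underline BN_k=N_{j+k+1}$. Fix $l$ and let $Y(s):=\sum_{k=0}^ls^kN_k$. Then $Y\underline BY-Y'$ is a nonnegative combination of the $N_k$, so it is copositive on $K$.

The difference $X:=A_s-Y$ satisfies $X'=(X+Y)B(X+Y)-Y'$. This is the equation of Theorem 2.1 with $h_s(x,y)=B[y+Yx]-Y'[x]$. For $x\in K$ and $y\in K^*$, both $y$ and $Yx$ lie in $K^*$, and hence

$$B[y+Yx]\ge\underline B[y+Yx]\ge\underline B[Yx]\ge Y'[x].$$

Since $X(0)=A-\underline A$ is copositive, so is $X(s)$. Letting $l\to\infty$ gives (3.1). Convergence of the series gives the first bound on $\lambda(BA)$.

For $x,z\in K$ we have $0\le2\langle N_kx,z\rangle\le N_k[x+z]$. If $K-K=H$, the sequence $s^k\langle N_kx,z\rangle$ is therefore bounded for all $x,z\in H$. By the uniform boundedness principle, $s^k\|N_k\|$ is bounded. As $(\underline B\,\underline A)^{k+1}=\underline BN_k$, we get $s\rho(\underline B\,\underline A)\le1$ for every $0<s<1/\lambda(BA)$. $\square$

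We can now prove the main existence result.

**3.2 Theorem** Let $K$ be a closed convex cone in $H$ that is not a subspace. Let $A$ be copositive on $K$ and let $B$ be copositive on $K^*$.

(a) $\lambda(BA)$ belongs to the spectrum of $BA$.

(b) Let $e\in K$ and $f\in K^*$. If $A[x]\ge\langle f,x\rangle^2$ on $K$ and $B[y]\ge\langle e,y\rangle^2$ on $K^*$, then $\lambda(BA)\ge\langle e,f\rangle^2$. If $A$ and $B$ are strictly copositive with constants $\alpha$ and $\beta$, then $\lambda(BA)\ge\alpha\beta$.

(c) If $A$ is strictly copositive, $\hat A\succeq A$ and $\hat B\succeq B$, then $\lambda(\hat B\hat A)\ge\lambda(BA)$.

(d) If $H=R^n$, $A$ is strictly copositive and $\lambda(BA)$ is a positive semisimple eigenvalue, then $A$ is positive definite on its eigenspace.

**Proof** (b) Apply Theorem 3.1 with $\underline A=f\otimes f$ and $\underline B=e\otimes e$, for which $N_k[e]=\langle e,f\rangle^{2k+2}$.

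For the second assertion choose $z\in K$ with $-z\notin K$, and let $w$ be the point of least norm in $z+K$. Then $0\ne w\in K$. Also $w\in K^*$, because $\|w+x\|\ge\|w\|$ for all $x\in K$. Take $f=\sqrt\alpha\,w/\|w\|$ and $e=\sqrt\beta\,w/\|w\|$.

(a) By (b), $(B+\varepsilon I)(A+\varepsilon I)$ has a positive number in its spectrum for every $\varepsilon>0$. These numbers are bounded as $\varepsilon\to0$. Any limit point lies in the spectrum of $BA$, since the noninvertible operators form a closed set.

(c) Suppose $\lambda(\hat B\hat A)<\lambda(BA)$, and put $\hat A_s:=\hat A(I-s\hat B\hat A)^{-1}$. For $s<1/\lambda(BA)$, the difference $X:=\hat A_s-A_s$ solves

$$X'=(X+A_s)\hat B(X+A_s)-A_sBA_s .$$

Apply Theorem 2.1 to the cone $H$, whose dual is $\{0\}$. Here $h_s(x,0)=(\hat B-B)[A_sx]\ge0$, so $A_s\preceq\hat A_s$. Together with Theorem 2.2(c), this shows that $A_s$ remains bounded as $s\uparrow1/\lambda(BA)$. Then $(I-sBA)^{-1}=I+sBA_s$ also remains bounded. This is impossible, because $I-sBA$ tends to a noninvertible operator.

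(d) Let $\lambda=\lambda(BA)$ and let $\Pi$ be its spectral projector. As $s\uparrow1/\lambda$ we have $(1-s\lambda)A_s\to A\Pi$. So $A\Pi$ is symmetric, and it is positive semidefinite by Theorem 2.2(c). An eigenvector $x$ therefore has $A[x]=(A\Pi)[x]\ge0$. Equality would give $Ax=A\Pi x=0$, contradicting $BAx=\lambda x\ne0$. $\square$

The following example marks the limits of the theorem.

**3.3 Example** Subspaces must be excluded. For $K=R\times\{0\}$ and $A=-B=\operatorname{diag}(1,-1)$, both factors are strictly copositive and $BA=-I$.

Symmetry is needed too. The matrix $\begin{pmatrix}1&1\\-1&1\end{pmatrix}$ has a positive definite quadratic form, but its product with $I$ has no real eigenvalue.

Finally, take $K=R^2_+$ and

$$A=\begin{pmatrix}1&t\\t&1\end{pmatrix},\qquad B=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad t\ge0 .$$

The eigenvalues of $BA$ are $1+t$ and $3(1-t)$, with eigenvectors $(1,1)$ and $(1,-1)$. For $t=0$ the Perron root has no eigenvector in $K$. For $t=3$ the spectral radius is not an eigenvalue, so $BA$ preserves no proper cone [1].

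For the orthant, Theorems 3.1 and 3.2 take a concrete form.

**3.4 Corollary** Let $A$ and $B$ be $n\times n$ matrices copositive on $R^n_+$.

(a) If $\alpha$ and $\beta$ are the minima of their quadratic forms over the standard simplex, then $BA$ has a real eigenvalue that is at least $n^2\alpha\beta$.

(b) For every entrywise nonnegative $C$, the matrix $\begin{pmatrix}C&B\\A&C^T\end{pmatrix}$ has a real eigenvalue that is at least $\rho(C)$.

**Proof** For (a), use Theorem 3.2 with $f=\sqrt\alpha\,(1,\dots,1)$ and $e=\sqrt\beta\,(1,\dots,1)$. For (b), write the matrix as

$$\begin{pmatrix}0&I\\I&0\end{pmatrix}\left[\begin{pmatrix}0&C^T\\C&0\end{pmatrix}+\begin{pmatrix}A&0\\0&B\end{pmatrix}\right]$$

and apply Theorems 3.1 and 3.2(a) on $R^{2n}_+$. $\square$

The bound in (a) is attained by $A=B=I$, and also when all entries of both matrices equal $1$. For $A=B=0$, part (b) is the classical fact that $\rho(C)$ is an eigenvalue of $C$.

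A symmetric matrix $A$ is positive semidefinite exactly when $\operatorname{tr}BA\ge0$ for all $B\succeq0$. The copositive cone is not self-dual in this sense, but an analogue holds with the Perron root in place of the trace.

**3.5 Corollary** Let $K$ be a proper cone in $R^n$ and let $A$ be symmetric and nonsingular. Then $A$ is copositive on $K$ if and only if $BA$ has a positive eigenvalue for every $B$ that is strictly copositive on $K^*$.

**Proof** (Necessity) Choose $\varepsilon>0$ so that $B_1:=B-\varepsilon I$ is nonsingular and strictly copositive. By Theorem 3.2(a), $\lambda(B_1A)>0$. By Theorem 3.2(c), with $K$ and $K^*$ interchanged, $\lambda(BA)\ge\lambda(B_1A)$.

(Sufficiency) If $A$ is not copositive, then $A[x]<0$ at some interior point $x$ of $K$. For small $\varepsilon>0$ the matrix $B=xx^T-\varepsilon A^{-1}$ is strictly copositive on $K^*$. The only possible eigenvalues of $BA=x(Ax)^T-\varepsilon I$ are $A[x]-\varepsilon$ and $-\varepsilon$. $\square$

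We close the section with an infinite dimensional application. The coefficients below may be indefinite and may have entries of both signs, so the system need not be cooperative.

**3.6 Corollary** Let $\Omega\subset R^d$ be a bounded domain with first Dirichlet eigenvalue $\mu$. Let $a,b$ be bounded measurable functions on $\Omega$ whose values are $n\times n$ matrices, strictly copositive on $R^n_+$ with fixed constants $\alpha,\beta$. Then for some $0<\kappa\le\mu/\sqrt{\alpha\beta}$ the system

$$-\Delta u=\kappa\,bv,\qquad-\Delta v=\kappa\,au$$

has a nonzero weak solution $u,v\in H^1_0(\Omega;R^n)$.

**Proof** Let $K=K^*$ be the cone of nonnegative functions in $L^2(\Omega;R^n)$. The operator $G=(-\Delta)^{-1}$ is compact and selfadjoint, and $GK\subset K$. There is a unit vector $\varphi\in K$ with $G\varphi=\varphi/\mu$. Put $A=a$ and $B=GbG$. On $K$,

$$A[x]\ge\alpha\langle\varphi,x\rangle^2,\qquad B[y]\ge\beta\|Gy\|^2\ge\beta\mu^{-2}\langle\varphi,y\rangle^2 .$$

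By Theorem 3.2(b), the compact operator $BA$ has an eigenvalue $\lambda\ge\alpha\beta/\mu^2$. With $u$ an eigenvector, take $\kappa=\lambda^{-1/2}$ and $v=\kappa Gau$. $\square$

## 4. CHARACTERIZATION OF COPOSITIVE PENCILS AND PAIRS

From now on $H=R^n$. Let $J$ be a nonsingular symmetric matrix with $p$ positive and $q$ negative eigenvalues. We call a closed convex cone $\Gamma$ *self-conjugate* for $J$ if $J\Gamma=\Gamma^*$. In the terminology of [6], this says that the conjugate cone $\Gamma^J$ equals $-\Gamma$. The property is preserved under $(J,\Gamma)\mapsto(S^TJS,S^{-1}\Gamma)$.

Theorem 3.2 will control the pencil $A-tJ$ for large positive $t$. For negative $t$ we need a topological argument.

**4.1 Lemma** Let $A$ be strictly copositive on a cone $\Gamma$ that is self-conjugate for $J$. Let $t>0$, and suppose that $A-t'J$ is nonsingular for all $t'\ge t$. Then $\pi(A+tJ)\ge p$.

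**Proof** We may assume $J=\operatorname{diag}(I_p,-I_q)$. By Moreau's theorem, each $a=(\xi,\eta)\in R^p\times R^q$ is uniquely

$$a=x-Jy,\qquad x,y\in\Gamma,\qquad x^TJy=0 .$$

Since $(-\xi,\eta)=-Ja=y-Jx$, changing the sign of $\xi$ interchanges $x$ and $y$. For $a\ne0$,

$$(A+tJ)[x-y]+(A-tJ)[x+y]=2A[x]+2A[y]>0 . \tag{4.1}$$

Let $F_1(a)$ be the orthogonal projection of $x-y$ on the positive spectral subspace of $A+tJ$. Let $F_2(a)$ be the projection of $x+y$ on that of $A-tJ$. Then $F_1$ is odd and $F_2$ is even in $\xi$. By (4.1) they have no common zero other than $0$.

For $0\le\theta\le1/t$ the matrix $\theta A-J$ is nonsingular. Its positive spectral subspace $W_\theta$ therefore has dimension $q$ and admits an orthonormal basis that is continuous in $\theta$.

Let $\xi=0$ and $\eta\ne0$. Then $x=y$, so $J[x]=0$ and $(0,\eta)=x-Jx$. The projection of $2x$ on $W_0=\{0\}\times R^q$ is thus $(0,\eta)$. For $\theta>0$ its projection on $W_\theta$ is nonzero, because $(\theta A-J)[x]=\theta A[x]>0$. By homotopy invariance, $F_2(0,\cdot)$ has degree $\pm1$ when $q>0$. Lemma A.1 of the Appendix now gives $\pi(A+tJ)\ge p$. $\square$

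**4.2 Theorem** Let $A$ and $J$ be symmetric, with $J$ nonsingular of inertia $(p,q)$. The following are equivalent:

(a) $A$ is strictly copositive on some cone that is self-conjugate for $J$ and is not a subspace.

(b) For some $\tau>0$ we have $\pi(A-\tau J)>q$, and

$$\pi(A-tJ)\ge q,\qquad\pi(A+tJ)\ge p\qquad\text{for all }t\ge\tau .$$

(c) $A$ is strictly copositive on an ellipsoidal cone that is self-conjugate for $J$.

**Proof** (c) $\Rightarrow$ (a) is immediate.

(a) $\Rightarrow$ (b): Let $\Gamma$ be the cone. Choose $\tilde A\prec A$, still strictly copositive on $\Gamma$, such that $J^{-1}\tilde A$ has distinct eigenvalues.

The matrix $J$ is copositive on $\Gamma$, and $J[x]>0$ for some $x\in\Gamma$. Otherwise polarization would give $x^TJy=0$ for all $x,y\in\Gamma$. Then $-J\Gamma\subset\Gamma^*=J\Gamma$, and $\Gamma$ would be a subspace.

For small $\alpha>0$, apply Theorem 3.1 to $\tilde A$ with $\underline A=\alpha J$ and $B=\underline B=J^{-1}$. Since $N_k=\alpha^{k+1}J$, we obtain $\tau:=\lambda(J^{-1}\tilde A)\ge\alpha$. By Theorem 3.2(d), the eigenvector $e$ for $\tau$ satisfies $J[e]=\tilde A[e]/\tau>0$.

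Both forms split along $Re$ and its $J$-orthogonal complement. On this complement, $J$ has $q$ negative eigenvalues and $\tilde A-tJ$ is nonsingular for all $t\ge\tau$. So $\tilde A-tJ$ has $q$ positive eigenvalues there. It follows that $\pi(A-tJ)\ge q$ for $t\ge\tau$. Moreover $\tilde A-\tau J$ is positive semidefinite on a subspace of dimension $q+1$, so $\pi(A-\tau J)>q$.

Finally, Lemma 4.1 and continuity show that $\tilde A+tJ$ has at least $p$ nonnegative eigenvalues for all $t\ge\tau$. Hence $\pi(A+tJ)\ge p$.

(b) $\Rightarrow$ (c): We construct a nonsingular $S$ such that

$$S^TJS=\operatorname{diag}(1,\pm1,\dots,\pm1),\qquad S^TAS\succ\tau\operatorname{diag}(1,-I_{n-1}). \tag{4.2}$$

The cone $SL$ is then self-conjugate for $J$, and $A$ is strictly copositive on it.

For fixed $\tau$, condition (b) is open in $A$, because it concerns the compact families $\theta A\pm J$, $0\le\theta\le1/\tau$. After decreasing $A$ slightly, we may assume that the eigenvalues of $J^{-1}A$ are distinct and different from $\pm\tau$. Use the block form of Lemma A.2, in which each real eigenvalue $\mu$ has a sign $\varepsilon_\mu$. If $t>0$ and $\pm t$ are not eigenvalues, then

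$$\pi(A-tJ)-q=\sum_{\mu>t}\varepsilon_\mu,\qquad\pi(A+tJ)-p=-\sum_{\mu<-t}\varepsilon_\mu .$$

In a sequence of signs with nonnegative partial sums, every minus sign can be matched with its own earlier plus sign. Thus (b) allows us to form the following disjoint pairs:

- each eigenvalue above $\tau$ of negative sign, with a larger eigenvalue of positive sign;
- each eigenvalue below $-\tau$ of positive sign, with a smaller eigenvalue of negative sign.

Since $\pi(A-\tau J)>q$, some eigenvalue $\mu_*>\tau$ of positive sign is left over. We place its block first.

Each pair forms a block $A_i=\operatorname{diag}(\mu_+,-\mu_-)$, $J_i=\operatorname{diag}(1,-1)$ with $\mu_+>\mu_-$. The vector $u=(1,1)$ has $J_i[u]=0$ and $A_i[u]>0$. By Lemma A.2, each block with nonreal eigenvalues also contains such a vector. Choose $u'$ in the block with $J_i[u']=0$ and $u^TJ_iu'=1$. In the basis $\sigma u,\ u'/\sigma$ we have

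$$J_i=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A_i=\begin{pmatrix}\sigma^2A_i[u]&u^TA_iu'\\u^TA_iu'&\sigma^{-2}A_i[u']\end{pmatrix}.$$

For large $\sigma$ the second matrix is $\succ-\tau I$. An orthogonal change of basis then diagonalizes $J_i$.

Every remaining $1\times1$ block has $A_i=\varepsilon_\mu\mu>-\tau$. This proves (4.2). $\square$

For $J=I$, condition (b) says that the largest and smallest eigenvalues of $A$ have positive sum. This is the strict form of the theorem of [7]. For $J=\operatorname{diag}(1,-I)$ and $\Gamma=L$, it gives $A-\tau J\succ0$. This is the strict S-lemma [12] for the Lorentz cone.

We return to products. For symmetric $n\times n$ matrices $A,B$ put

$$M(t):=\begin{pmatrix}A&tI\\tI&B\end{pmatrix}.$$

The substitution

$$(A,B,K)\mapsto(S^TAS,\ S^{-1}BS^{-T},\ S^{-1}K) \tag{4.3}$$

preserves copositivity of both factors and the inertia of $M(t)$. It changes $BA$ by a similarity.

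**4.3 Lemma** Let $0<\delta\le\tau$. Suppose that $\pi(M(t))>n$ for $\delta\le t\le\tau$ and $\pi(M(t))\ge n$ for $t\ge\tau$. Then after a substitution (4.3),

$$A\succ D\quad\text{and}\quad B\succ D,\qquad\text{where } D:=\operatorname{diag}(\tau,-\delta I_{n-1}).$$

**Proof** The hypothesis is open in $(A,B)$, as in the previous proof. After decreasing both matrices slightly, we may assume that they are nonsingular and that $BA$ has distinct eigenvalues, different from $\delta^2$ and $\tau^2$. Lemma A.2 with $J=B^{-1}$ makes $A$ and $B$ block diagonal.

A block with positive eigenvalue $r^2$, $r>0$, can be scaled to $A_i=B_i=\varepsilon_rr$ with $\varepsilon_r=\pm1$. For any other block, the corresponding part of $M(t)$ is nonsingular for all $t>0$, and so has equally many positive and negative eigenvalues. Thus, for $t>0$ different from all the $r$,

$$\pi(M(t))-n=\sum_{r>t}\varepsilon_r .$$

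List the signs $\varepsilon_r$ with $r>\delta$ in order of decreasing $r$, and insert one extra minus sign at $\tau$. By hypothesis, all partial sums are nonnegative. Match each minus sign with its own earlier plus sign. The partner of the extra sign is a block $A_i=B_i=r_*>\tau$, which we place first. It remains to make every other block $\succ-\delta I$.

A matched pair gives $A_i=B_i=\operatorname{diag}(r_+,-r_-)$ with $r_+>r_-$. Rotating the coordinate basis through $45^\circ$ gives an orthonormal basis $u,u'$ with

$$A_i[u]>0,\qquad B_i[u']>0 . \tag{4.4}$$

A block with nonreal eigenvalues also has such a basis. Indeed, by Lemma A.2 and a small perturbation, there is a unit vector $u$ with $A_i[u]>0$ and $B_i^{-1}[u]<0$. A unit vector $u'\perp u$ then has $B_i[u']=(\det B_i)\,B_i^{-1}[u]>0$.

In a basis satisfying (4.4), apply (4.3) with $S=\operatorname{diag}(\sigma,1/\sigma)$ and let $\sigma\to\infty$. In each of $A_i$ and $B_i$, one diagonal entry tends to $+\infty$, the other tends to $0$, and the off-diagonal entry is unchanged. Both matrices are eventually $\succ-\delta I$.

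An unmatched block $\varepsilon_rr$ already exceeds $-\delta$. In a $1\times1$ block with $A_iB_i<0$, scaling brings the negative entry above $-\delta$. $\square$

**4.4 Theorem** For symmetric $n\times n$ matrices $A$ and $B$ the following are equivalent:

(a) For some closed convex cone $K$ that is not a subspace, $A$ is strictly copositive on $K$ and $B$ is strictly copositive on $K^*$.

(b) For some $\tau>0$ we have $\pi(M(\tau))>n$, and $\pi(M(t))\ge n$ for all $t\ge\tau$.

(c) Statement (a) holds with an ellipsoidal cone $K$.

**Proof** (a) $\Rightarrow$ (b): The cone $K\times K^*$ is self-conjugate for $J=\begin{pmatrix}0&I\\I&0\end{pmatrix}$, and $A\oplus B$ is strictly copositive on it. The matrices $(A\oplus B)\pm tJ$ are both congruent to $M(t)$. Apply Theorem 4.2.

(b) $\Rightarrow$ (c): Apply Lemma 4.3 with $\delta=\tau$. The matrix $D$ is then copositive on $L=L^*$.

(c) $\Rightarrow$ (a) is immediate. $\square$

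Our last theorem shows exactly which Jordan forms occur, and that the answer is the same for every proper cone.

**4.5 Theorem** Let $K$ be a proper cone in $R^n$ and let $T$ be a real $n\times n$ matrix. Then $T$ is similar to a product $BA$, with $A$ strictly copositive on $K$ and $B$ strictly copositive on $K^*$, if and only if $T$ has a Jordan block of odd order with a positive eigenvalue.

**Proof** By Rellich's theorem [10, Chapter II, §6], $M(t)$ is diagonalized by a unitary matrix depending analytically on the real variable $t$. In particular its eigenvalues form $2n$ analytic branches. For large $t$, exactly $n$ of them are positive and $n$ are negative.

For $t>0$, block row and column operations analytic in $t$ reduce $M(t)$ to $I\oplus(t^2I-BA)$. By uniqueness of the local Smith form [3], the orders of the zeros of the branches at $r>0$ are exactly the orders of the Jordan blocks of $BA$ at $r^2$.

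(Necessity) If all these orders are even, no branch changes sign on $t>0$. Then $\pi(M(t))\le n$ for all $t>0$, contrary to Theorem 4.4.

(Sufficiency) Up to real similarity, write $T=T_0\oplus T_1\oplus\dots\oplus T_m$. Here $T_0$ has no positive eigenvalue. For $j\ge1$, $T_j$ is a Jordan block of order $k_j$ with eigenvalue $r_j^2$, $r_j>0$, and $k_1$ is odd.

Every real square matrix is a product of two real symmetric matrices [14], so write $T_0=B_0A_0$. The corresponding matrix $M_0(t)$ is nonsingular for $t>0$, and so has equally many positive and negative eigenvalues.

For $j\ge1$, let $E_j$ be the permutation matrix that reverses the order of the coordinates, and put

$$B_j=\varepsilon_jE_j,\qquad A_j=\varepsilon_jE_jT_j,\qquad\varepsilon_j=\pm1 .$$

These matrices are symmetric and $B_jA_j=T_j$. Exactly one branch of $M_j(t)$ vanishes on $t>0$. It does so only at $r_j$, and to order $k_j$. Changing $\varepsilon_j$ negates all the branches, since it replaces $M_j(t)$ by $-UM_j(t)U$ with $U=\operatorname{diag}(I,-I)$.

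Choose $\varepsilon_j$ so that the vanishing branch is negative for $t>r_j$. Then $\pi(M_j(t))\ge k_j$ for all $t>0$. Since $k_1$ is odd, $\pi(M_1(t))=k_1+1$ for $0<t<r_1$. Hence $A=\bigoplus A_j$ and $B=\bigoplus B_j$ satisfy the hypothesis of Lemma 4.3 for $\tau=r_1/2$ and for *every* $\delta\in(0,\tau]$.

Now choose interior points $e$ of $K$ and $f$ of $K^*$ with $\langle e,f\rangle=1$. By (4.3), we may describe $K$ in a basis consisting of $e$ and a basis of $f^\perp$, and $K^*$ in the dual basis. The first coordinate is then positive on $K\setminus\{0\}$ and on $K^*\setminus\{0\}$. So both cones lie in $\{\|\bar x\|\le cx_1\}$ for some $c\ge1$. For $\delta=\tau/c^2$, the matrix $D$ is copositive on both cones, and Lemma 4.3 provides the required factors. $\square$

Taking $K=R^n_+$ solves the inverse eigenvalue problem for these products.

**4.6 Corollary** A list of $n$ complex numbers is the spectrum, with multiplicities, of a product of two $n\times n$ matrices strictly copositive on $R^n_+$ if and only if it is invariant under conjugation and contains a positive number.

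## Appendix

The first lemma is a known form of the Borsuk–Ulam theorem for involutions with fixed points; see [15] for the general theory. We include a short proof.

**A.1 Lemma** Let $F=(F_1,F_2):R^p\times R^q\to R^r\times R^q$ be continuous and have no zero on the unit sphere. Suppose that $F_1(\xi,\eta)$ is odd and $F_2(\xi,\eta)$ is even in $\xi$. If $q>0$, suppose also that $F_2(0,\cdot)$ has odd degree on the unit ball. Then $r\ge p$.

**Proof** Suppose $r<p$. By appending zero components to $F_1$ we may take $r=p-1$. By approximation and symmetrization we may take $F$ smooth. Replace $F$ by $(F_1+\Lambda\xi,\ F_2+c)$, with a small matrix $\Lambda$ and a small vector $c$.

By Sard's theorem, for almost all $(\Lambda,c)$ the following hold in the unit ball:

- zero is a regular value of $F$ on $\{\xi\ne0\}$;
- $F_2(0,\cdot)$ has finitely many zeros, all regular;
- $\partial F_1/\partial\xi$ has rank $p-1$ at these zeros.

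On $\{\xi=0\}$ the Jacobian of $F$ is block diagonal, by symmetry. So zero is a regular value in the whole ball, and the zeros form a finite disjoint union of circles in its interior.

The involution $(\xi,\eta)\mapsto(-\xi,\eta)$ acts on this union. Its fixed points are the zeros of $F_2(0,\cdot)$, and their number is odd. (For $q=0$ the origin is the only one.) But an involution of a circle with finitely many fixed points has either none or two. This is a contradiction. $\square$

The second lemma is the generic case of the canonical form for symmetric pencils [2].

**A.2 Lemma** Let $A$ and $J$ be symmetric, with $J$ nonsingular, and let $J^{-1}A$ have distinct eigenvalues. Then one congruence makes both matrices block diagonal, with blocks $(A_i,J_i)$ of two kinds:

(a) for each real eigenvalue $\mu$, a block $(\varepsilon_\mu\mu,\varepsilon_\mu)$ with $\varepsilon_\mu=\pm1$;

(b) for each pair of nonreal eigenvalues, a $2\times2$ block in which every nontrivial real combination of $A_i$ and $J_i$ has negative determinant.

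Each block of kind (b) contains a vector $u$ with $J_i[u]=0$ and $A_i[u]>0$.

**Proof** The real invariant subspaces belonging to different eigenvalues, or to different conjugate pairs, are orthogonal for both forms. This gives the blocks. In case (b) no nontrivial real combination is singular. Each combination can be joined to its negative through such combinations, so it is indefinite.

Choose a basis in which $J_i=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and write $A_i=\begin{pmatrix}\alpha&\beta\\\beta&\gamma\end{pmatrix}$. Then $\alpha\gamma=\det(A_i-\beta J_i)<0$, so one of the two basis vectors serves as $u$. $\square$
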